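# A Short Convergence Proof for the Barrier Method of Gaul and Hartung

Claude

*Autonomous unpublished manuscript*

**Summary.** Gaul and Hartung showed that a shifted barrier method with arbitrary starting point becomes strictly feasible after finitely many steps, and that its objective values are optimal in the limit up to the tolerance of the subproblems. They assume continuous data, summable barrier parameters, penalty parameters tending to infinity, an objective bounded below on a fixed enlargement of the feasible set, and strictly feasible points that approach the optimal value. Their theorem is proved here in full from one telescoping sum and one comparison of function values. The monotonicity in their updating rule is not needed.

## 1. Introduction

A classical barrier method has to start at a strictly feasible point, cf. [3], [4]. Shifting the barrier or combining it with a penalty removes this requirement, cf. for instance [2], [6]. In the method of Gaul and Hartung [5] the shift is the constraint violation at an earlier iterate plus a summable allowance. Their theorem needs no convexity, differentiability or compactness to reach strict feasibility. The only earlier proof of it known to me is the one in [5].

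The proof below rests on two observations. First, each iterate inherits its bound on the violation from one earlier iterate, so tracing this dependence back to the starting point bounds all shifts. Second, the penalty at any fixed strictly feasible point is eventually zero, while its least value over all points that are not strictly feasible tends to infinity. Hence no such point can remain nearly optimal.

The bound on the shifts, the vanishing of the penalty at strictly feasible points and the role of the penalty level 1 all occur in [5]. Comparison with a strictly feasible point is the standard device for barrier methods, cf. [3] and [1, Section 4.2], and its use to find a penalty threshold goes back at least to [7]. The contribution of this note is a shorter way to obtain and combine these facts. No result of the cited works is used.

## 2. The method

Let $f,g_1,\dots,g_m:\mathbf R^n\to\mathbf R$ be continuous, $g:=(g_1,\dots,g_m)$ and $\mathbf N:=\{1,2,\dots\}$. Inequalities between vectors and the positive part $[\,\cdot\,]_+$ are taken componentwise. Put

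$$X:=\{x\mid g(x)\ge 0\},\qquad X^0:=\{x\mid g(x)>0\},\qquad v(x):=[-g(x)]_+ .$$

The problem $(X,f)$ is to minimize $f$ on $X$, and its value is $f^*:=\inf_X f$.

Fix $\delta>0$ and any $x_0\in\mathbf R^n$. Step $\mu\in\mathbf N$ refers to an earlier iterate with index $\nu(\mu)$, where

$$\nu(\mu)\in\{0,1,\dots,\mu-1\}. \tag{1}$$

(In [5], $\nu$ is also required to be nondecreasing.) Let $K:=\nu(\mathbf N)$. The barrier parameters $b(k)\in\mathbf R^m$, $b(k)\ge0$, $k\in K$, are to satisfy

$$s(\mu):=b(\nu(\mu))+v(x_{\nu(\mu)})>0,\qquad \beta:=v(x_0)+\sum_{k\in K}b(k)<\infty, \tag{2}$$

and the penalty parameters are to satisfy

$$p_i(\mu)>0,\qquad \lim_{\mu\to\infty}p_i(\mu)=\infty,\qquad i=0,1,\dots,m. \tag{3}$$

For $p>0$ let

$$\varphi_p(t):=\begin{cases}\big([1-p\log(1+t)]_+\big)^2,& t>-1,\\ \infty,& t\le -1.\end{cases}$$

This is a continuous map from $\mathbf R$ to $[0,\infty]$, and $\varphi_p(t)\ge1$ for $t\le0$. The sequential functional of [5] is

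$$F_\mu(x):=f(x)+p_0(\mu)\sum_{i=1}^m\varphi_{p_i(\mu)}\!\left(\frac{g_i(x)}{s_i(\mu)}\right).$$

It is finite exactly on the open set

$$X_\mu:=\{x\mid g(x)>-s(\mu)\}.$$

The iterate $x_\mu$ is any $\delta$-optimal solution of $(X_\mu,F_\mu)$, that is, $x_\mu\in X_\mu$ and $F_\mu(x_\mu)\le\inf F_\mu+\delta$.

**Theorem** (Gaul and Hartung [5]). *In addition to (1)–(3), suppose that*

$$L:=\inf_{X_0}f>-\infty,\qquad\text{where } X_0:=\{x\mid g(x)\ge-\beta\}, \tag{4}$$

$$X^0\ne\emptyset,\qquad f^*=\inf_{\operatorname{cl}X^0}f. \tag{5}$$

*Then the following statements hold.*

**(i)**

- a) *Every $(X_\mu,F_\mu)$ has a $\delta$-optimal solution.*
- b) *$F_\mu$ has the barrier property: $F_\mu(x)\to\infty$ as $x\in X_\mu$ tends to a boundary point of $X_\mu$.*
- c) *If $z\in X^0$, then $F_\mu(z)=f(z)$ for all large $\mu$.*

**(ii)**

- a) *There is an $M\in\mathbf N$ such that $x_\mu\in X^0$ for all $\mu\ge M$.*
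- b) $f^*\le\liminf_{\mu\to\infty}f(x_\mu)\le\limsup_{\mu\to\infty}f(x_\mu)\le f^*+\delta$.

**(iii)** *Every accumulation point of $\{x_\mu\}$ is a $\delta$-optimal solution of $(X,f)$.*

**(iv)** *If $U(\lambda):=\{x\in X\mid f(x)\le f^*+\delta+\lambda\}$ is compact for some $\lambda>0$, then $\{x_\mu\}$ has an accumulation point.*

**Proof.** (i) Suppose that $x_0,\dots,x_{\mu-1}$ have been constructed. For $1\le k<\mu$ we have $x_k\in X_k$, so $v(x_k)\le s(k)=b(\nu(k))+v(x_{\nu(k)})$. Apply this along the indices $k_1=\nu(\mu)$, $k_2=\nu(k_1),\dots$, which lie in $K$ and by (1) decrease strictly to some $k_r=0$:

$$s(\mu)=b(k_1)+v(x_{k_1})\le\dots\le b(k_1)+\dots+b(k_r)+v(x_0)\le\beta. \tag{6}$$

Thus $\emptyset\ne X\subset X_\mu\subset X_0$. So $F_\mu$ is finite somewhere and $F_\mu\ge L$ everywhere. Hence $x_\mu$ exists, and a) follows by induction.

The map $F_\mu:\mathbf R^n\to(-\infty,\infty]$ is continuous and equals $\infty$ on the boundary of the open set $X_\mu$. This is b).

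For $z\in X^0$, (6) gives $g_i(z)/s_i(\mu)\ge g_i(z)/\beta_i>0$. So the penalty at $z$ vanishes as soon as

$$p_i(\mu)\log\big(1+g_i(z)/\beta_i\big)\ge1,\qquad i=1,\dots,m. \tag{7}$$

By (3) this holds for all large $\mu$, which is c).

(ii) Fix any $z\in X^0$. By (i) c) and (3), for all large $\mu$,

$$f(x_\mu)\le F_\mu(x_\mu)\le f(z)+\delta<L+p_0(\mu). \tag{8}$$

Outside $X^0$ some $g_i$ is nonpositive, so there $F_\mu\ge L+p_0(\mu)$. Hence (8) forces $x_\mu\in X^0$, which is a). In particular $f(x_\mu)\ge f^*$ for large $\mu$. Also $\limsup f(x_\mu)\le f(z)+\delta$ by (8). Taking the infimum over $z$ gives b), since $\inf_{X^0}f=f^*$ by (5) and continuity.

(iii) This follows from (ii), because $X$ is closed and $f$ is continuous.

(iv) By (ii), all but finitely many $x_\mu$ lie in the compact set $U(\lambda)$. ∎

**Corollary** ([5]). *Suppose that (1)–(3) and (5) hold and that $X_0$ is compact. Then $(X,f)$ and all $(X_\mu,F_\mu)$ have optimal solutions, and the Theorem also holds with $\delta=0$.*

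**Proof.** Compactness gives (4), and $f$ attains its minimum on the nonempty closed set $X\subset X_0$. The continuous map $F_\mu$ attains its minimum on $X_0$ and equals $\infty$ outside $X_0$. So exact minimizers exist at every step of the induction in (i) a), and this was the only use of $\delta>0$. ∎

**Remark.** Under the assumptions of the Theorem, the proof makes $M$ explicit. Given $z\in X^0$, we have $x_\mu\in X^0$ and $f(x_\mu)\le f(z)+\delta$ at every step at which (7) holds and $p_0(\mu)>f(z)+\delta-L$.

Moreover, only points $z$ with $f(z)$ close to $f^*$ are needed in (8). The condition $p_0(\mu)\to\infty$ can therefore be weakened to $\liminf p_0(\mu)>f^*+\delta-L$. For constant $p_0$ this is the threshold noted in the Remark of [5].

## 3. Conclusion

The argument replaces the two long parts of the proof in [5].

In [5, (10)–(13)] the shifts are bounded by listing the distinct values of $\nu$ in increasing order and carrying nested estimates through an induction with two cases. Here they are bounded by the single line (6), which follows $\nu$ itself. This is why $\nu$ need not be monotone.

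Following $\nu$ also avoids a small inaccuracy. For the admissible choice $(\nu(1),\dots,\nu(4))=(0,0,0,2)$, the first inequality of [5, (10)] describes $X_3$ in terms of $x_2$, although $X_3$ is built from $x_0$. The final bound stated there is correct, as (6) shows.

In [5, (16)–(21)] a nearly optimal interior point is selected and the penalty terms along the iterates are shown to be uniformly bounded. The resulting logarithmic inequality is solved for $g_i(x_\mu)$, and the objective values are then estimated beyond a second index. Here the single line (8), applied to an arbitrary strictly feasible point, yields both feasibility and optimality.
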